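# Treating the Root Cause: A Restoration Theorem and Its Bounds under Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Root causes are sought because removing them is expected to do more than suppress a symptom. We ask how much more, for the individual-level root causes of Lu, Geng, Li and Xie (2026). In monotone binary systems whose variation comes entirely from independent root nodes, we prove that removing a suitable random part of each case's minimal root causes gives the cases exactly the joint distribution of the non-cases. The rule does not depend on the probabilities of the root nodes. Removing all minimal root causes among these nodes makes the cases stochastically at least as healthy as the non-cases, and no rule that omits one has this guarantee. Hence, if a second outcome has crude risk ratio RR with respect to the symptom, treating the symptom's root causes resolves it with probability at least $1-1/\mathrm{RR}$, even when the association is wholly due to unmeasured common causes. For arbitrary independent monotone mechanisms, the bound is multiplied by the proportion of non-cases. Neither bound can be improved in terms of the quantities it involves.

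**Keywords:** Causes of effects; Excess fraction; Root cause; Stochastic domination; Unmeasured confounding

## 1 Introduction

A physician or an engineer looks for the root cause of a symptom in order to remove it. Lu et al. (2026) gave this search a formal target by defining root causes for an individual and identifying the probability of root cause (PRC). Their motivation is treatment, but their results concern attribution. The advantage of treating a root cause cannot be seen in the symptom alone, since suppressing the symptom directly removes it just as well. Any advantage must lie in the rest of the system. This suggests a question: *once their root causes are removed, do patients resemble people who never had the symptom?* Three bodies of work come close to this question.

The first concerns probabilities of causation. For an unconfounded exposure, the excess fraction $1-1/\mathrm{RR}$ is a lower bound on the probability that the exposure was necessary for an outcome (Robins and Greenland, 1989; Tian and Pearl, 2000). Under unmeasured confounding, the lower bound from observational data drops to zero. With several causes, Lu et al. (2023) identify posterior causal effects under monotonicity, and Zhou and Sun (2026) derive sharp bounds without it. Both work with an observed system that has no hidden common causes. Strobl (2023) and Luo et al. (2026) divide responsibility for an outcome among its causes. These studies do not compare treated cases with non-cases.

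The second gives conditioning a causal reading. Fixing a coarse variable can be interpreted as redrawing the variables beneath it from their conditional distribution (VanderWeele and Hernán, 2013; Zhu et al., 2024). Backtracking counterfactuals also change upstream conditions (von Kügelgen et al., 2023). Such operations may alter variables that played no part in the individual's outcome, and may introduce faults that the individual never had.

The third is the theory of product measures. The Harris (1960) inequality and the theorem of Strassen (1965) imply that conditioning on a decreasing event can be achieved by deletions, but do not say which elements are deleted. The inequalities of van den Berg and Kesten (1985) and Reimer (2000) compare what remains after deleting a witness with the unconditioned measure. Partial rejection sampling reaches the conditioned measure, but in general also resamples variables outside the violated constraints (Guo et al., 2019).

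We show that deletions within the individual's own root causes suffice. To our knowledge, this is new both as a causal statement and as a statement about product measures. Section 2 sets out the model, and Section 3 defines root-cause treatment. Section 4 gives the restoration theorem, its converse and the resulting bounds. Section 5 works through two examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_p)$ be binary variables in a topological order, with 1 indicating a disease or fault. Write $[j]=\{1,\dots,j\}$ and $\overline X_i=(X_1,\dots,X_{i-1})$. Each individual has a response function $f_i(\overline x_i)=(X_i)_{\overline x_i}$ for each variable. Observed values and other potential outcomes follow by recursive substitution.

The symptom is $Y=X_m$, with $0<\Pr(Y=1)<1$. Individuals with $Y=1$ are *cases*, and the others are *non-cases*. A *second outcome* is any $Z=g(X)$ with $g$ real and nondecreasing in each coordinate. Examples are another symptom, an ancestor of $Y$, and the total number of faults.

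**Assumption 1 (Monotonicity).** For every individual, each $f_i$ is nondecreasing.

**Assumption 2 (Independent Mechanisms).** The random functions $f_1,\dots,f_p$ are mutually independent.

These are the assumptions of Lu et al. (2026) in their structural equation form. We impose them on the whole system but do not require it to be observed. Thus $Y$ and $Z$ may have any number of unmeasured common causes.

For $K\subseteq[p]$, let $X^K$ be the vector obtained when the variables in $K$ are set to 0. Put $Y^K=X^K_m$ and $Z^K=g(X^K)$. By Assumption 1, $X^K$ decreases as $K$ grows.

**Definition 1 (Root Cause; Lu et al., 2026).** A nonempty set $K\subseteq[m-1]$ is a root cause (RC) of $Y$ for an individual if

(a) $Y_{x_K}\ne Y_{x'_K}$ for some values $x_K,x'_K$ of $X_K$ (cause);

(b) $Y_{(X_K)_u}$ is the same for all values $u$ of $X_{[m-1]\setminus K}$ (root).

If $f_m$ is constant, $Y$ is its own root cause, and we count $\{m\}$ as an RC. The probability that $K$ is an RC given evidence $E=e$ is written $\operatorname{PRC}(X_K\Rightarrow Y\mid E=e)$.

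## 3 Defining Root-Cause Treatment at the Individual Level: Concepts and Probability

### 3.1 Minimal root causes and pathways

If $f_m$ is not constant, the entire set $[m-1]$ is an RC. A meaningful treatment must therefore be restricted further.

**Definition 2 (Minimal Root Cause).** An RC is minimal if none of its proper subsets is an RC. For a case, $\mathcal M$ denotes the union of all minimal RCs.

Fix a case. Call $K$ a *cut* if $Y^K=0$. Call $F\subseteq[p]$ *self-sustaining* if, for every $i\in F$, the function $f_i$ equals 1 at the indicator vector of $F\cap[i-1]$. Under Assumption 1, unions of self-sustaining sets are self-sustaining, so each $K$ has a largest self-sustaining subset $K^\circ$. A *pathway* is a minimal self-sustaining set containing $m$. It is one complete account of how the symptom arose.

**Property 1.** *Under Assumption 1, the following hold for every case.*

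*(a) A set $K\subseteq[m-1]$ is an RC if and only if $K$ is a cut and $K\setminus K^\circ$ is not.*

*(b) $X_j^{\mathcal M}=0$ for every $j$ that lies on a pathway.*

Removing one RC stops the symptom. Part (b) says that removing all minimal RCs also switches off everything that helped to produce it.

### 3.2 Treatments and the probability of resolution

A *treatment* assigns to each case a set $T\subseteq[p]$, possibly at random, and sets those variables to 0. Symptomatic treatment is $T=\{m\}$, and root-cause treatment is $T=\mathcal M$.

**Definition 3 (Probability of Resolution).** For a binary second outcome $Z$,
$$
\operatorname{PR}(T)=\Pr(Z^T=0\mid Y=1,Z=1).
$$

Since $Z^T\le Z$, we have
$$
\operatorname{PR}(T)=1-\frac{\mathbb E(Z^T\mid Y=1)}{\mathbb E(Z\mid Y=1)}. \tag{1}
$$
For symptomatic treatment, $\operatorname{PR}(\{m\})$ is the probability of necessity PN of $Y$ for $Z$ (Pearl, 1999).

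## 4 Effects of Root-Cause Treatment

We first consider systems in which the background causes are themselves listed as variables.

**Assumption 3 (Completeness).** There is a set $B\subseteq[p]$ of *basic* variables whose response functions are constant for each individual. Every other variable has one nonconstant response function shared by all individuals.

The basic variables are the root nodes. Assumptions 1–3 describe coherent fault trees with independent basic events. They also describe the sufficient-component cause model of Rothman (1976) with independent components and no preventive causes.

Any model satisfying Assumptions 1 and 2 can be completed without changing the distribution of its variables. Let $\theta_1>\dots>\theta_r$ be the positive values of $h_i(\overline x_i)=\Pr\{f_i(\overline x_i)=1\}$, and put $\theta_{r+1}=0$. Add independent basic variables $A_l$ with $\Pr(A_l=0)=(1-\theta_l)/(1-\theta_{l+1})$, and let $X_i=\bigvee_l [A_l\wedge 1\{h_i(\overline X_i)\ge\theta_l\}]$. Completion can, however, change the root causes, as Section 5.2 shows.

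Under Assumption 3, an individual is described by $S=\{j\in B:X_j=1\}$, and $X$ is a nondecreasing function of $S$. Let $\pi_j=\Pr(X_j=1)$ for $j\in B$. Let $\mathcal D$ be the family of sets $S$ that give $Y=0$. It is closed under taking subsets. Define
$$
R(S)=\bigcup\{K\subseteq S:\ K\text{ is minimal subject to }S\setminus K\in\mathcal D\}. \tag{2}
$$
Sets of basic variables satisfy the root condition automatically. For a case, the sets $K$ in (2) are therefore exactly the minimal RCs that consist of basic variables, and $R(S)\subseteq\mathcal M$. For a non-case, $R(S)=\emptyset$.

**Theorem 1 (Restoration).** *Suppose Assumptions 1–3 hold. There is a map $\tau$, depending only on $\mathcal D$, that assigns to each case $S$ and non-case $C$ a set*
$$
\tau(S,C)\subseteq R(S)\setminus C
$$
*with the following property. Give each case $S$ the treatment $\tau(S,C)$, where $C$ is drawn independently from the population of non-cases. Then, for every $\pi$ with $0<\Pr(Y=1)<1$,*
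$$
\Pr(X^\tau=x\mid Y=1)=\Pr(X=x\mid Y=0)\qquad\text{for all }x. \tag{3}
$$

The treatment compares a patient with one healthy control and removes only root causes that the control lacks. Afterwards, the treated patients and the non-cases have the same distribution on all variables, measured or not. Conditioning on $Y=0$ is thus the exact result of an intervention on root causes. The proof is in Appendix B.

The next result shows that root causes are the only targets with such a guarantee.

**Theorem 2 (Characterization).** *Suppose Assumptions 1–3 hold. Fix the non-basic response functions and a treatment rule $T(S)\subseteq[p]$, defined for $S\notin\mathcal D$. The following are equivalent.*

*(a) $\mathbb E(Z^T\mid Y=1)\le\mathbb E(Z\mid Y=0)$ for every second outcome $Z$ and every $\pi\in(0,1)^B$.*

*(b) $T(S)\supseteq R(S)$ for every case $S$.*

Statement (a) does not mention root causes. Theorem 2 therefore recovers $R(S)$ from a clinical aim: it is the smallest treatment that always leaves cases at least as healthy as non-cases. The PRC also has a direct meaning here.

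**Property 2.** *Under the treatment of Theorem 1, for every $k<m$,*
$$
\Pr(k\in\tau\mid Y=1)=\frac{\Pr(X_k=0)}{\Pr(Y=0)}\operatorname{PRC}(X_k\Rightarrow Y\mid Y=1).
$$

When $X_k$ and $Y$ are rare, the PRC is approximately the fraction of cases in which $X_k$ is repaired. Appendix C proves Theorem 2 and Property 2.

Without completeness, the comparison with non-cases can fail. A comparison with the general population remains valid.

**Theorem 3.** *Under Assumptions 1 and 2, every second outcome satisfies*
$$
\mathbb E(Z^{\mathcal M}\mid Y=1)\le\mathbb E(Z).
$$

The proof, in Appendix D, combines Property 1 with Reimer's inequality.

Now let $Z$ be binary, with all four cells of the $(Y,Z)$ table positive. Put $r_y=\Pr(Z=1\mid Y=y)$ and $\mathrm{RR}=r_1/r_0$, and suppose $\mathrm{RR}>1$.

**Corollary 1.**

*(a) Under Assumptions 1–3,*
$$
\mathrm{PN}\ \le\ 1-\frac1{\mathrm{RR}}\ =\ \operatorname{PR}(\tau)\ \le\ \operatorname{PR}(R)\ \le\ \operatorname{PR}(\mathcal M).
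$$
*For every such table, each value in $[1-1/\mathrm{RR},\,1]$ equals both $\operatorname{PR}(R)$ and $\operatorname{PR}(\mathcal M)$ in some compatible model.*

*(b) Under Assumptions 1 and 2,*
$$
\operatorname{PR}(\mathcal M)\ \ge\ \Pr(Y=0)\Bigl(1-\frac1{\mathrm{RR}}\Bigr).
$$
*The right side is the infimum over all models with the given $\Pr(Y=0)$ and $\mathrm{RR}$.*

The first inequality in (a) is the familiar upward bias from monotone confounding (VanderWeele et al., 2008). The rest shows that the same confounded quantity is a lower bound for root-cause treatment. Both bounds use only the table of $(Y,Z)$. The proof is in Appendix E.

Part (a) is also a common cause principle for individuals. Suppose $Z$ is a variable listed after the basic ones. When $Z=1$, the event $Z^R=0$ says that $R$ is an RC of $Z$. So in at least a fraction $1-1/\mathrm{RR}$ of individuals with both outcomes, the root causes of $Y$ together form a root cause of $Z$.

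## 5 Numerical Examples

### 5.1 A line of four components

Four components fail independently with probability $1/2$. The system fails, $Y=1$, when two adjacent components have failed. We write 124 for the state $\{1,2,4\}$. The eight non-cases are $\emptyset$, 1, 2, 3, 4, 13, 14 and 24.

**Table 1.** A restoring treatment for failure probabilities $1/2$.

| Case $S$ | 12 | 23 | 34 | 123 | 234 | 124 | 134 | 1234 |
|---|---|---|---|---|---|---|---|---|
| $R(S)$ | 12 | 23 | 34 | 123 | 234 | 12 | 34 | 1234 |
| Repaired | 1 | 23 | 4 | 2 | 3 | 12 | 34 | 23 |
| Result | 2 | $\emptyset$ | 3 | 13 | 24 | 4 | 1 | 14 |

For these probabilities no control is needed. The last row lists each non-case once, so (3) holds. The faults that lie in no minimal RC, namely 4 in 124 and 1 in 134, are untouched. The four repair rates are $1/4,1/2,1/2,1/4$, which equal the PRCs given $Y=1$.

Let $Z=X_2\vee X_4$, so that $\mathrm{RR}=2$. Then $\mathrm{PN}=0$, the treatment in Table 1 has probability of resolution $1/2$, and $\operatorname{PR}(R)=7/8$. Treating one minimal RC per case is not enough. Every case has a minimal RC within $\{1,3\}$, and repairing it never resolves $Z$.

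### 5.2 Hypertension and chest pain

Consider a hypothetical population in which heart disease $H$ has prevalence 0.1. Hypertension $Y$ occurs regardless of $H$ in 20% of individuals and otherwise equals $H$. Independently, chest pain $Z$ occurs regardless of $H$ in 10% and otherwise equals $H$. Then $\Pr(Y=0)=0.72$, $\Pr(Y=Z=1)=0.118$ and $\mathrm{RR}=4.21$. The association is entirely confounded, so $\mathrm{PN}=0$.

**Table 2.** Probability that treating the root causes of hypertension resolves chest pain.

| Variables in the model | $\operatorname{PR}(\mathcal M)$ | Lower bound |
|---|---|---|
| $H,Y,Z$ only | 0.6102 | 0.5492, by Corollary 1(b) |
| Background causes included | 0.7627 | 0.7627, by Corollary 1(a) |

In the first model, a patient who would be hypertensive regardless of $H$ has $Y$ as its own root cause, and any heart disease goes untreated. In the second, $Y=H\vee A$ for a background cause $A$. A patient with both causes then has the minimal RC $\{H,A\}$. Since $0.6102<1-1/\mathrm{RR}$, Assumption 3 cannot be dropped from Corollary 1(a), and no treatment within $\mathcal M$ achieves (3) in the first model.

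## 6 Discussion

In a complete monotone system, treating root causes can turn the cases into an exact distributional copy of the non-cases. With general independent monotone mechanisms, it removes at least their excess risk over the population. An association that says nothing about the benefit of suppressing a symptom can therefore bound the benefit of treating its root causes.

Theorem 1 applies to any product measure on binary variables conditioned on a decreasing event. For example, deleting every edge that lies in a triangle from a binomial random graph leaves a graph stochastically dominated by the random graph conditioned to be triangle-free.

Several limitations remain. Although the bounds need only two observed variables, carrying out the treatment requires diagnosing the individual's root causes. Our construction of $\tau$ uses matchings that may be exponentially large. Monotonicity must hold for the unmeasured variables too. Finally, Corollary 1(b) is optimal given the prevalence and the risk ratio, but we have not determined the exact infimum given the entire table. It lies between the bounds in parts (b) and (a).

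## References

Dowling, T. A. and Wilson, R. M. (1975). Whitney number inequalities for geometric lattices. *Proc. Amer. Math. Soc.* 47, 504–512.

Erdős, P., Herzog, M. and Schönheim, J. (1970). An extremal problem on the set of noncoprime divisors of a number. *Israel J. Math.* 8, 408–412.

Frankl, P. and Kupavskii, A. (2022). Perfect matchings in down-sets. arXiv:2201.03865.

Guo, H., Jerrum, M. and Liu, J. (2019). Uniform sampling through the Lovász local lemma. *J. ACM* 66(3).

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Lu, Z., Geng, Z., Li, W. and Xie, M. (2026). Probability of root cause: A counterfactual definition and its identification. arXiv:2605.11776.

Lu, Z., Geng, Z., Li, W., Zhu, S. and Jia, J. (2023). Evaluating causes of effects by posterior effects of causes. *Biometrika* 110, 449–465.

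Luo, S., Deng, Y., Zhao, Q. and Geng, Z. (2026). Apportioning causal responsibility of two risk factors for an adverse outcome via counterfactual attribution. arXiv:2606.18459.

Pearl, J. (1999). Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121, 93–149.

Reimer, D. (2000). Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.* 9, 27–32.

Robins, J. and Greenland, S. (1989). The probability of causation under a stochastic model for individual risk. *Biometrics* 45, 1125–1138.

Rothman, K. J. (1976). Causes. *Amer. J. Epidemiol.* 104, 587–592.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Strobl, E. V. (2023). Counterfactual formulation of patient-specific root causes of disease. arXiv:2305.17574.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Ann. Math. Artif. Intell.* 28, 287–313.

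van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 556–569.

VanderWeele, T. J. and Hernán, M. A. (2013). Causal inference under multiple versions of treatment. *J. Causal Inference* 1, 1–20.

VanderWeele, T. J., Hernán, M. A. and Robins, J. M. (2008). Causal directed acyclic graphs and the direction of unmeasured confounding bias. *Epidemiology* 19, 720–728.

von Kügelgen, J., Mohamed, A. and Beckers, S. (2023). Backtracking counterfactuals. *Conference on Causal Learning and Reasoning*.

Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

Zhu, Y., Budhathoki, K., Kübler, J. M. and Janzing, D. (2024). Meaningful causal aggregation and paradoxical confounding. *Conference on Causal Learning and Reasoning*.

## A Proof of Property 1

Fix a case, and call a variable $i$ *spontaneous* if $f_i\equiv1$. We use two facts.

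(i) The set $\{i:X_i^K=1\}$ is the largest self-sustaining set disjoint from $K$. It is self-sustaining by the structural equations. It contains every other such set by induction along the order and monotonicity.

(ii) If $F$ is self-sustaining, so is $F\cap[j]$ for every $j$. If $F$ is also nonempty, its least element $i$ has $f_i(0)=1$ and is therefore spontaneous.

**Part (a).** For a case, monotonicity gives $Y_{X_K=1}=1$ and $Y^K\le Y_{x_K}$ for all $x_K$. So the cause condition holds exactly when $K$ is a cut.

The quantity $Y_{(X_K)_u}$ is nondecreasing in $u$ and equals 1 at the observed value of $u$. So the root condition holds exactly when it equals 1 at $u=0$. By (i) and (ii), $(X_K)_{u=0}$ is the indicator vector of $K^\circ$. By (i), the variables in $K^\circ$ remain 1 when only $K\setminus K^\circ$ is set to 0, so holding them at 1 changes nothing. Hence $Y_{(X_K)_{u=0}}=Y^{K\setminus K^\circ}$, which proves (a).

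This has two consequences for subsets of $[m-1]$.

(iii) Every RC $K$ has $K^\circ\ne\emptyset$ and so contains a spontaneous variable.

(iv) A minimal cut $K$ that contains a spontaneous variable is a minimal RC. Indeed, $K\setminus K^\circ$ is a proper subset of $K$, so it is not a cut. Minimality follows because every RC is a cut.

**Part (b).** First consider $j=m$. If $f_m$ is constant, then $m\in\mathcal M$. Otherwise $[m-1]$ is an RC and contains a minimal RC, which is a cut inside $\mathcal M$. In either situation $Y^{\mathcal M}=0$.

Now let $F$ be a pathway and $j\in F\setminus\{m\}$. By (ii), $F\subseteq[m]$. By (i), $[m-1]\setminus F$ is not a cut. It becomes a cut when $j$ is added, since otherwise (i) and (ii) would give a self-sustaining subset of $F\setminus\{j\}$ containing $m$. Thus some minimal cut $K\subseteq[m-1]$ contains $j$.

Suppose that $X_j^{\mathcal M}=1$. Then $j\notin\mathcal M$, so by (iv), $K$ contains no spontaneous variable. Let
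$$
G=\{i\le j:X_i^{\mathcal M}=1\},\qquad H=K\cup G.
$$
The set $G$ is self-sustaining, contains $j$ and is disjoint from $\mathcal M$. The set $H$ is a cut, while $H\setminus H^\circ\subseteq K\setminus\{j\}$ is not. By (a), $H$ is an RC.

Take a minimal RC within $H$. By (iii), it contains a spontaneous variable $s$, and $s\in\mathcal M$. But $s\notin K$ because $s$ is spontaneous, and $s\notin G$ because $s\in\mathcal M$. This contradicts $s\in H$. ∎

## B Proof of Theorem 1

Every finite family closed under subsets has a permutation that sends each member to a disjoint member (Erdős et al., 1970). Frankl and Kupavskii (2022) give extensions and discuss a related theorem of Berge. We need a version that also forces certain elements into the image. Obtaining a permutation from a nonzero determinant is a classical device, used for example by Dowling and Wilson (1975).

**Lemma 1.** *Let $\mathcal E$ be a nonempty family of subsets of a finite set $W$, closed under taking subsets. For $V\subseteq W$, call $j\in V$ free in $V$ if $L\cup\{j\}\in\mathcal E$ for every $L\in\mathcal E$ with $L\subseteq V$. There is a permutation $\sigma$ of $\mathcal E$ such that, for every $I\in\mathcal E$,*
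$$
\{j:\ j\text{ is free in }W\setminus I\}\ \subseteq\ \sigma(I)\ \subseteq\ W\setminus I.
$$

*Proof.* Index rows and columns by $\mathcal E$. Let $Q_{L,I}=1\{L\subseteq I\}$, and let $\Delta$ be diagonal with entries $(-1)^{|L|}$. When the sets are ordered by size, $Q$ is triangular with unit diagonal. Both matrices are therefore invertible. Since every subset of $I\cap L$ belongs to $\mathcal E$,
$$
(Q^\top\Delta Q)_{I,L}=\sum_{U\subseteq I\cap L}(-1)^{|U|}=1\{I\cap L=\emptyset\}.
$$
Hence the invertible matrix $N=Q^\top\Delta Q\,\Delta Q^\top$ has entries
$$
N_{I,J}=\sum_{L\in\mathcal E:\ J\subseteq L\subseteq W\setminus I}(-1)^{|L|}.
$$
If $J\not\subseteq W\setminus I$, this sum is empty. If some $j\notin J$ is free in $W\setminus I$, then $L\mapsto L\triangle\{j\}$ pairs its terms with opposite signs. In both situations $N_{I,J}=0$.

Because $\det N\ne0$, some permutation $\sigma$ has $N_{I,\sigma(I)}\ne0$ for all $I$. This permutation satisfies both inclusions. ∎

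*Proof of Theorem 1.* We first show that
$$
j\in S\setminus R(S),\quad L\subseteq S,\quad L\in\mathcal D\quad\Longrightarrow\quad L\cup\{j\}\in\mathcal D. \tag{4}
$$
The set $S\setminus L$ contains a minimal $K$ with $S\setminus K\in\mathcal D$. Since $K\subseteq R(S)$, we have $j\notin K$. Thus $L\cup\{j\}\subseteq S\setminus K$, which gives (4).

Next, as is usual in proofs of correlation inequalities, partition the pairs $(S,C)\in2^B\times\mathcal D$ into blocks according to
$$
A=S\cap C,\qquad W=S\triangle C.
$$
For one block, put $\mathcal E=\{I\subseteq W:A\cup I\in\mathcal D\}$. This family is nonempty and closed under subsets. The block consists of the pairs
$$
S=A\cup(W\setminus I),\qquad C=A\cup I,\qquad I\in\mathcal E. \tag{5}
$$
Choose $\sigma$ from Lemma 1 for each block, and define
$$
\tau(S,C)=(W\setminus I)\setminus\sigma(I).
$$
This construction uses only $\mathcal D$, and $\tau(S,C)\subseteq S\setminus C$. If $j\in W\setminus I$ lies outside $R(S)$, then (4), applied to $A\cup L$ for $L\in\mathcal E$ with $L\subseteq W\setminus I$, shows that $j$ is free in $W\setminus I$. So $j\in\sigma(I)$. Therefore $\tau(S,C)\subseteq R(S)\setminus C$.

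Define
$$
\Phi(S,C)=\bigl(C\cup\tau(S,C),\ S\setminus\tau(S,C)\bigr).
$$
Since $\sigma(I)\subseteq W\setminus I$, this is the pair in (5) indexed by $\sigma(I)$. Thus $\Phi$ permutes each block.

If $S\in\mathcal D$, then $R(S)=\emptyset$ and $\Phi(S,C)=(C,S)$. So $\Phi$ maps $\mathcal D\times\mathcal D$ onto itself. It must therefore also permute the remaining pairs, $(2^B\setminus\mathcal D)\times\mathcal D$.

Let $w(S)=\prod_{j\in S}\pi_j\prod_{j\in B\setminus S}(1-\pi_j)$. The product
$$
w(S)w(C)=\prod_{j\in A}\pi_j^2\prod_{j\in W}\pi_j(1-\pi_j)\prod_{j\in B\setminus(A\cup W)}(1-\pi_j)^2
$$
is constant on each block. A random case and an independent random non-case have joint probabilities proportional to this product on $(2^B\setminus\mathcal D)\times\mathcal D$. Hence $\Phi$ preserves their joint distribution.

Comparing second coordinates, $S\setminus\tau(S,C)$ has the distribution of $C$. The treatment changes only basic variables, and these determine $X$. This proves (3). ∎

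## C Proofs of Theorem 2 and Property 2

*Proof of Theorem 2.* If (b) holds, then $T\supseteq\tau$ and $Z^T\le Z^\tau$. Statement (a) follows from (3).

Suppose (b) fails. Then there are a case $S$, a minimal $K\subseteq S$ with $S\setminus K\in\mathcal D$, and an element $j\in K\setminus T(S)$. Take $\pi_i=1/2$ on $K$, $\pi_i=1$ on $S\setminus K$, and $\pi_i=0$ elsewhere.

The possible states are the sets $S\setminus K'$ with $K'\subseteq K$, and they are equally likely. By minimality, the only non-case among them is $S\setminus K$. For $Z=X_j$, this gives $\mathbb E(Z\mid Y=0)=0$. In state $S$, the basic variable $X_j$ is untreated and stays at 1, so
$$
\mathbb E(Z^T\mid Y=1)\ge\frac1{2^{|K|}-1}>0.
$$
Both conditional expectations are continuous in $\pi$ at this point. The violation of (a) therefore persists at nearby points of $(0,1)^B$. ∎

*Proof of Property 2.* If $k$ is not basic, it is never in $\tau$. It is also never spontaneous, so its PRC is zero by fact (iii) of Appendix A.

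Let $k$ be basic, and put $\delta_k=\Pr(Y_{X_k=1}\ne Y_{X_k=0})$. These two potential outcomes are jointly independent of $X_k$. By monotonicity,
$$
\operatorname{PRC}(X_k\Rightarrow Y\mid Y=1)=\frac{\pi_k\delta_k}{\Pr(Y=1)},\qquad \operatorname{Cov}(X_k,Y)=\pi_k(1-\pi_k)\delta_k.
$$
Since $\tau\subseteq S$, equation (3) gives
$$
\Pr(k\in\tau\mid Y=1)=\mathbb E(X_k\mid Y=1)-\mathbb E(X_k\mid Y=0)=\frac{\operatorname{Cov}(X_k,Y)}{\Pr(Y=1)\Pr(Y=0)}.
$$
Combining the two displays proves the claim. ∎

## D Proof of Theorem 3

We use the following result of Reimer (2000). Let $\mathcal A$ and $\mathcal B$ be events in a finite product of finite probability spaces. Say that a set of coordinates *forces* an event at $\omega$ if every point agreeing with $\omega$ on those coordinates lies in the event. Let $\mathcal A\,\square\,\mathcal B$ be the set of points at which $\mathcal A$ and $\mathcal B$ are forced by disjoint sets. Then
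$$
\Pr(\mathcal A\,\square\,\mathcal B)\le\Pr(\mathcal A)\Pr(\mathcal B).
$$

Take the coordinates to be $f_1,\dots,f_p$, each ranging over the nondecreasing response functions. They are independent by Assumption 2. Fix $t$, and let $\mathcal A=\{Y=1\}$ and $\mathcal B=\{Z>t\}$.

Consider a case with $Z^{\mathcal M}>t$. Let $F$ be one of its pathways, and let $G=\{i:X_i^{\mathcal M}=1\}$. Both sets are self-sustaining, and they are disjoint by Property 1(b).

Whether a set is self-sustaining depends only on the response functions of its members. By fact (i) of Appendix A, every individual with the same functions on $F$ has $Y=1$. Likewise, every individual with the same functions on $G$ has $X_i=1$ for all $i\in G$, and hence $Z>t$. The case therefore belongs to $\mathcal A\,\square\,\mathcal B$, and
$$
\Pr(Y=1,\ Z^{\mathcal M}>t)\le\Pr(Y=1)\Pr(Z>t).
$$
This holds for every $t$, so $\mathbb E(Z^{\mathcal M}\mid Y=1)\le\mathbb E(Z)$. ∎

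## E Proof of Corollary 1

**Part (a).** Equations (1) and (3) give $\operatorname{PR}(\tau)=1-r_0/r_1$. The two later inequalities follow from $\tau\subseteq R\subseteq\mathcal M$.

The variable $Z^{\{m\}}$ is a nondecreasing function of $S$ and equals $Z$ for non-cases. In Theorem 1, the random case $S$ contains $S\setminus\tau$, which is distributed as a non-case. Thus $\mathbb E(Z^{\{m\}}\mid Y=1)\ge r_0$, and (1) gives the bound on PN.

For attainability, fix $t\in[0,r_0]$. Take independent basic variables $A_0,\dots,A_4$ with respective probabilities
$$
1,\qquad \Pr(Y=1),\qquad \frac{r_1-r_0}{1-r_0},\qquad t,\qquad \frac{r_0-t}{1-t},
$$
and define
$$
Y=A_0\wedge A_1,\qquad Z=(Y\wedge A_2)\vee A_3\vee(A_0\wedge A_4).
$$
Then $\Pr(Z=0\mid Y=y)=1-r_y$ for $y=0,1$, so the model has the required table. Every case has $R=\mathcal M=\{A_0,A_1\}$, and $Z=A_3$ after treatment. The probability of resolution is $1-t/r_1$, which covers the stated interval.

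**Part (b).** Put $q=\Pr(Y=0)$. Theorem 3 and (1) give
$$
\operatorname{PR}(\mathcal M)\ge1-\frac{(1-q)r_1+qr_0}{r_1}=q\Bigl(1-\frac1{\mathrm{RR}}\Bigr).
$$

To see that this is the infimum, fix $q\in(0,1)$ and $\rho>1$. For $0<c<1-q$, define $a,b\in(0,1)$ by
$$
(1-c)(1-a)=q,\qquad (\rho-1)b=\frac{c(1-b)}{1-q}.
$$
Let $\Pr(H=1)=c$. Let the response function of $Y$ be the constant 1 with probability $a$ and equal to $H$ otherwise. Let that of $Z$ be the constant 1 with probability $b$ and equal to $H$ otherwise. Take the three mechanisms to be independent. Then
$$
\Pr(Y=0)=q,\qquad r_0=b,\qquad r_1=b+\frac{c(1-b)}{1-q}=\rho b,
$$
so $\mathrm{RR}=\rho$.

A case has $\mathcal M=\{Y\}$ if the response function of $Y$ is constant, and $\mathcal M=\{H\}$ otherwise. Treatment therefore resolves $Z$ exactly when $H=1$ and neither response function is constant. Hence
$$
\operatorname{PR}(\mathcal M)=\frac{c(1-a)(1-b)}{(1-q)\rho b}=\frac{q}{1-c}\Bigl(1-\frac1\rho\Bigr).
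$$
Letting $c\downarrow0$ completes the proof. ∎
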